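# The Competition Complexity of Prophet Inequalities for Bundles of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online combinatorial auctions with complements under resource augmentation. Buyers have independent valuations drawn from known distributions. An online algorithm sees $k$ independent copies of the buyers, one block after another. The $(1-\varepsilon)$-competition complexity is the least $k$ that guarantees a $1-\varepsilon$ fraction of the expected optimal welfare of one copy.

Suppose that every buyer wants at most $d$ items, and that valuations are otherwise arbitrary. We show that $(Cd/\varepsilon)^d\log^{d+3}(d/\varepsilon)$ copies suffice, for an absolute constant $C$ and any number of buyers and items. The algorithm is not computationally efficient. For every fixed $d\ge3$ the bound is tight up to a polylogarithmic factor in $1/\varepsilon$. For $d=2$, which includes matching with edge arrivals, we place the competition complexity between $1/\varepsilon$ and $1/\varepsilon^2$, up to logarithmic factors.

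Bounding the degree of complementarity instead of the bundle size is not enough. For MPH-2 valuations, no fixed number of copies guarantees more than half of the optimum.

## 1 Introduction

Prophet inequalities measure the cost of making decisions online when the input comes from known distributions. Resource augmentation asks how much extra input makes up for that cost. Brustle, Correa, Dütting, Ezra, Feldman and Verdugo [3] studied this question by giving the online algorithm $k$ independent copies of every buyer. For a single item, they proved that $\Theta(\log\log(1/\varepsilon))$ copies are necessary and sufficient to recover a $1-\varepsilon$ fraction of the prophet's value. For XOS combinatorial auctions, they showed that $O(\log(1/\varepsilon))$ copies suffice. They proposed studying other combinatorial settings, including matching constraints.

These results concern markets without complements, where welfare can be accounted for item by item. Many markets are not of this kind. A traveler needs every leg of an itinerary, and an edge of a matching needs both endpoints. In such markets the prophet can see which random requests fit together, whereas an online algorithm must commit to some requests before the others exist. It is not clear that a number of copies independent of the market size can compensate for this.

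The usual ex-ante linear program cannot settle the question. On a triangle with three deterministic edges of value one, its value is $3/2$. An algorithm earns at most $1$, however many copies it sees.

We show that a bounded number of copies suffices whenever bundles have bounded size.

### 1.1 The Model

There are $m$ items and $n$ buyers with independent random valuations. A valuation $v$ is *$d$-bounded* if $v(T)=\max\{v(S):S\subseteq T,\ |S|\le d\}$ for every set $T$ of items. This allows arbitrary complements and substitutes. It covers weighted matching with edge arrivals in general graphs ($d=2$) and in hypergraphs of rank $d$. It also covers network revenue management in which a request uses one unit of each of at most $d$ resources.

We use the block model of [3]. The algorithm has one copy of the items and sees $k$ independent copies of the buyer sequence. We write $k_d(\varepsilon)$ for the least $k$ that guarantees a $1-\varepsilon$ fraction of the one-copy optimum on every $d$-bounded instance.

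### 1.2 Our Contribution

To our knowledge, it was not known whether $k_d(\varepsilon)$ is finite for all $\varepsilon>0$, for any $d\ge2$. We prove that it is polynomial in $1/\varepsilon$ for every fixed $d$, and we find the exponent for every $d\ge3$.

**Main Result 1 (Theorem 1):** For $d\ge2$ and $\varepsilon\le1/2$, we have $k_d(\varepsilon)\le(Cd/\varepsilon)^d\ln^{d+3}(d/\varepsilon)$, where $C$ is an absolute constant.

**Main Result 2 (Theorem 2):** For $d\ge3$ and $\varepsilon\le1/2$, we have $k_d(\varepsilon)\ge\big(288\,d^2\varepsilon\log_2(1/\varepsilon)\big)^{-d}$, even for single-minded buyers.

Thus $k_d(\varepsilon)=\widetilde\Theta(\varepsilon^{-d})$ for every fixed $d\ge3$. The upper bound needs no assumption on supplies or on the range of the values.

For $d=2$ we do not determine the exponent. Theorem 1 gives $\widetilde O(\varepsilon^{-2})$, and Proposition 1 gives $\Omega(1/(\varepsilon\log(1/\varepsilon)))$ for bipartite matching with edge arrivals. This is exponentially more than the $O(\log(1/\varepsilon))$ copies that suffice for one-sided vertex arrivals [3].

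The upper bound can be attained by dynamic bundle prices, but it is information-theoretic. For $d\ge3$ and small $\varepsilon$ this is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, deterministic instances encode three-dimensional matching, which is APX-hard [19].

### 1.3 Our Techniques

The algorithm imitates a simulated prophet who hands out the optimal bundles a few at a time. To imitate a sale, we need a real buyer with the right valuation. This is possible if the conditional probability of the sale is at most the prior probability of that valuation. The difficulty is that earlier sales may reveal exactly which rare valuation comes next.

We deal with this by forgetting the earlier sales. In essence, the algorithm remembers only which items are still reserved. We hide these items in a random set of density about $\varepsilon$. The result carries about $d\ln(1/\varepsilon)$ nats of information per unserved buyer (Lemma 5), and this is the source of the exponent $d$. A second entropy bound shows that little more is revealed while a block is in progress (Lemma 6).

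Each range of values needs its own simulation, and the number of ranges is unbounded. We use hypercontractivity to let all the simulations share one small pool of spare items (Lemma 7).

Several ingredients come from elsewhere. Replacing a process by a Markov chain with the same marginals goes back to Derman and Strauch [7] and Gyöngy [18]. Hiding a set inside a random set is the idea behind proofs of the spread lemma [1, 21]. The continuity of entropy under noise in Lemma 6 is in the spirit of Polyanskiy and Wu [23].

### 1.4 Extensions

The class MPH-$d$ [14] contains both XOS and $d$-bounded valuations, so one might hope to extend the upper bound to it. This is impossible.

**Additional Result (Theorem 3):** For every $d\ge2$ and every fixed $k$, no online algorithm on $k$ copies guarantees more than a $1/d$ fraction of the optimum for MPH-$d$ valuations.

One copy already gives an $\Omega(1/d)$ fraction [15]. For this class, extra copies therefore improve the worst-case guarantee by at most a constant factor. The exponent of $k_2(\varepsilon)$ remains open, as does an analogue of Theorem 1 for intersections of general matroids.

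### 1.5 Related Work

Competition complexity originates with Bulow and Klemperer [5], and was developed for multi-item auctions by Eden et al. [9]. Brustle et al. [4] studied it for i.i.d. prophet inequalities. The closest work to ours is [3], whose model we use. Later work on the single-choice problem treats correlations [12], random order [13] and cost minimization [2].

With one copy and $d$-bounded valuations, Dütting et al. [8] obtained the ratio $\Omega(1/d)$, and Correa et al. [6] obtained $1/(d+1)$. Ma, MacRury and Zhang [20] studied the problem through contention resolution. Fotakis, Platanos and Tolias [16] showed that no ratio better than $d^{-1+o(1)}$ is possible. Constant ratios for matching with edge arrivals appear in [17, 11].

### 1.6 Organization

Section 2 gives the definitions and three tools. Section 3 proves the upper bound, and Section 4 proves the lower bounds. Section 5 treats MPH valuations.

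## 2 Preliminaries

**The Auction.** Let $M$ be a set of $m$ items. Buyer $i\in[n]$ has a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, drawn independently from a known distribution $F_i$. Let $F=F_1\times\dots\times F_n$ and
$$\mathrm{OPT}=\mathbb E_{v\sim F}\Big[\max_{S_1,\dots,S_n\text{ disjoint}}\sum_i v_i(S_i)\Big].$$
We assume that $\mathrm{OPT}<\infty$.

**The Benchmark.** An online algorithm on $k$ copies sees $k$ blocks. In each block, buyers $1,\dots,n$ arrive in order with fresh independent valuations. The algorithm observes each valuation and irrevocably assigns that buyer a set of unallocated items. We write $\mathrm{ALG}$ for its expected welfare.

**Definition 1.** The competition complexity $k_d(\varepsilon)$ is the least positive integer $k$ such that every instance with $d$-bounded valuations admits an online algorithm on $k$ copies with $\mathrm{ALG}\ge(1-\varepsilon)\mathrm{OPT}$.

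An optimal online algorithm can always be implemented by prices. Let $V(A)$ be the optimal expected welfare from later buyers when the items in $A$ remain. It suffices to offer the current buyer each $S\subseteq A$ at price $V(A)-V(A\setminus S)$.

**Plans.** Our algorithm runs several simulations of the following form. Each block has an opening step, one step for each buyer, and a closing step. Step $s$ moves from a state $X_{s-1}$ to a state $X_s$ and has an output $O_s$. The output is empty, except that the step of buyer $i$ may output an *offer* $(a,S)$. Here $a$ is a valuation in the support of $F_i$, and $S\subseteq M$. The *value* of the offer is $a(S)$.

Each state $X$ specifies a set $R(X)$ of *reserved* items. The initial state is itself a set of items, and $R(X_0)=X_0$. All these variables take finitely many values.

**Definition 2.** Such a process is a *plan* if the following hold at every step $s$.

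- **(P1)** $R(X_s)\subseteq R(X_{s-1})$. If $O_s=(a,S)$, then $S\subseteq R(X_{s-1})\setminus R(X_s)$.
- **(P2)** At a step of buyer $i$, $\Pr[O_s\text{ has valuation }a\mid X_{s-1}]\le F_i(a)/2$ for every $a$.
- **(P3)** Given $X_{s-1}$, the pair $(O_s,X_s)$ is independent of the past.

By (P1), the bundles offered by a plan are disjoint subsets of $X_0$.

**Lemma 1.** For every process satisfying (P1) and (P2), there is a plan in which each triple $(X_{s-1},O_s,X_s)$ has the same law as in the process.

*Proof.* Draw $X_0$ from its original law. At step $s$, use fresh randomness to draw $(O_s,X_s)$ from its original conditional law given $X_{s-1}$. By induction, every triple has its original law. Properties (P1) and (P2) depend only on these laws. ∎

In particular, the plan and the process have the same expected total value of offers.

**Two Inequalities.** Entropy $H$ and mutual information $I$ use natural logarithms. For finite random variables, $\Pr[A\mid B]$ denotes the conditional mass function evaluated at the realized values. We will use Gibbs' inequality: $H(A)\le\mathbb E[-\ln\mu(A)]$ for every distribution $\mu$. A *$p$-random subset* contains each element independently with probability $p$.

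**Lemma 2.** For finite random variables $A,B,C$ and $\lambda>0$, the event $\Pr[A\mid B,C]>e^{1+\lambda}\Pr[A\mid C]$ has probability at most $I(A;B\mid C)/\lambda$.

*Proof.* Let $\rho=\Pr[A\mid B,C]/\Pr[A\mid C]$. Since $\mathbb E[1/\rho]\le1$,
$$I(A;B\mid C)=\mathbb E[\ln\rho]\ge\mathbb E[\ln\rho-1+1/\rho].$$
The last integrand is nonnegative, and it exceeds $\lambda$ on the event. ∎

**Lemma 3.** Let $Y$ be a $\frac12$-random subset of a finite set $U$, and let $Z$ be a $\frac12$-random subset of $Y$. For $f:2^U\to[0,1]$, put $g=\mathbb E[f(Z)\mid Y]$. Then $\mathbb E[g^2]\le(\mathbb E f(Z))^{5/4}$.

*Proof.* We use the General Hypercontractivity Theorem [22, Chapter 10]. Consider a finite product space in which each outcome of each coordinate has probability at least $\lambda$. Let $\mathrm T_\rho$ be the noise operator that keeps each coordinate with probability $\rho$ and resamples it otherwise. The theorem states that $\|\mathrm T_\rho f\|_2\le\|f\|_{q/(q-1)}$ whenever $q>2$ and $0\le\rho\le(q-1)^{-1/2}\lambda^{1/2-1/q}$.

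Let $Z'$ be an independent copy of $Z$ given $Y$. Each element lies in $Z$ with probability $1/4$, and in $Z\cap Z'$ with probability $1/8$. Its two indicators therefore have correlation $1/3$. Under the $\frac14$-biased measure,
$$\mathbb E[g^2]=\mathbb E[f(Z)f(Z')]=\langle f,\mathrm T_{1/3}f\rangle=\|\mathrm T_{1/\sqrt3}f\|_2^2.$$
For $\lambda=1/4$ and $q=8/3$, the theorem allows every $\rho\le0.65$. Hence $\mathbb E[g^2]\le(\mathbb E f^{8/5})^{5/4}\le(\mathbb E f)^{5/4}$. ∎

## 3 The Upper Bound

**Theorem 1.** There is an absolute constant $C$ such that, for every $d\ge2$ and $\varepsilon\in(0,1/2]$,
$$k_d(\varepsilon)\le(Cd/\varepsilon)^d\ln^{d+3}(d/\varepsilon).$$

Section 3.1 builds a plan for each range of values. Sections 3.2 and 3.3 show how the plans share the items and the real buyers. Until Section 3.4, we assume that every $F_i$ has finite support.

**Parameters.** Put
$$\delta=\frac{\varepsilon}{40d},\qquad L=\lceil9\log_2(1/\delta)\rceil,\qquad\eta=\frac{\delta}{4L},\qquad\Lambda=d\ln\frac2\eta+\ln4,$$
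$$K=e^{\Lambda+2},\qquad\sigma=\frac1{2e^2K},\qquad T=\Big\lceil\frac{(\Lambda+1)\ln(1/\delta)}{\sigma}\Big\rceil,\qquad\beta=\frac\delta T.$$
The algorithm uses $LT$ blocks.

We record one estimate. Let $u=1/\sigma=8e^4(2/\eta)^d$. Then $u\ge\max\{400,\delta^{-2},2/\delta\}$ and $T\le u\ln^2u+1\le u^2$. Therefore
$$\sigma\ln(2/\beta)\le\frac{3\ln u}{u}\le u^{-1/2}\le\delta.\tag{1}$$

**Classes and Colors.** Let $\theta=(\theta_1,\dots,\theta_n)\sim F$ be a simulated valuation profile. Fix an optimal allocation $S_1,\dots,S_n$ as a function of $\theta$, with $|S_i|\le d$. Write $S(N)=\bigcup_{i\in N}S_i$. For each integer $c$, which we call a *class*, let
$$J_c=\{i:2^c\le\theta_i(S_i)<2^{c+1}\},\qquad\mathrm{OPT}_c=\mathbb E\sum_{i\in J_c}\theta_i(S_i).$$
We consider only the finitely many classes with $\mathrm{OPT}_c>0$. Note that $\sum_c\mathrm{OPT}_c=\mathrm{OPT}$.

Color the items independently of each other and of $\theta$. An item receives each color in $\{0,\dots,L-1\}$ with probability $\delta/L$, and is uncolored with probability $1-\delta$. Let $M_c$ be the set of items of color $c\bmod L$. Let $N^c$ be the set of buyers $i\in J_c$ for which $S_i$ has no colored item.

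The *padding* $Z^c$ is a $\frac14$-random subset of $M_c$. Thus $Z^c$ is an $\eta$-random subset of $M$, independent of $\theta$ and disjoint from $S(N^c)$. Class $c$ starts by reserving
$$W^c=Z^c\cup S(N^c).$$
The joint law of the paddings of different classes is chosen in Section 3.2.

### 3.1 A Plan for One Class via Entropy

**Lemma 4.** For every class $c$, there is a plan for $T$ blocks whose initial state is distributed as $W^c$. Each of its offers has at most $d$ items and has value in $[2^c,2^{c+1})$. The expected total value $\mathrm{VAL}_c$ of its offers satisfies
$$(1-7d\delta)\mathrm{OPT}_c\le\mathrm{VAL}_c\le\mathrm{OPT}_c.$$

We construct a process that has access to $\theta$, and then apply Lemma 1. At the start of block $t$, the process has a padding $Z_t$ and a set $N_t$ of unserved buyers. Its state is only the set $W_t=Z_t\cup S(N_t)$. Initially $Z_1=Z^c$ and $N_1=N^c$. Block $t$ proceeds as follows.

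1. Call buyer $i$ *typical* if $\Pr[\theta_i\mid W_t,\theta_{<i}]\le K F_i(\theta_i)$.
2. With fresh independent randomness, draw a $\beta$-random *mask* $Q_t\subseteq M$ and a $\sigma$-random set $\Gamma_t\subseteq[n]$. Let $D_t$ be the set of typical buyers in $N_t\cap\Gamma_t$. For $i\in[n+1]$, put
$$Y_i=Q_t\cup S(D_t\cap[i-1]).$$
3. Call buyer $i$ *exposed* if $\Pr[\theta_i\mid W_t,\theta_{<i},Y_i]>e^2\Pr[\theta_i\mid W_t,\theta_{<i}]$.
4. The opening step moves to $(W_t,Y_1)$. The step of buyer $i$ moves from $(W_t,Y_i)$ to $(W_t,Y_{i+1})$. It outputs the offer $(\theta_i,S_i)$ exactly when $i\in D_t$, $i$ is not exposed, and $S_i\cap Q_t=\emptyset$.
5. The closing step moves to $W_{t+1}$, where $Z_{t+1}=Z_t\setminus Q_t$ and $N_{t+1}=\{i\in N_t\setminus D_t:S_i\cap Q_t=\emptyset\}$.

The state $W_t$ reserves $W_t$, and the state $(W_t,Y_i)$ reserves $W_t\setminus Y_i$. Property (P1) holds because $Z_t$ and the bundles $S_i$ for $i\in N_t$ are pairwise disjoint.

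For (P2), condition on $(W_t,\theta_{<i},Y_i)$ and fix a valuation $a$. An offer with valuation $a$ is possible only if $\theta_i=a$ would make $i$ typical and not exposed. In that case the conditional probability of $\theta_i=a$ is at most $e^2KF_i(a)$. The offer also requires $i\in\Gamma_t$, an event independent of $(\theta,W_t,Y_i)$. So it has conditional probability at most $\sigma e^2KF_i(a)=F_i(a)/2$. Averaging over $\theta_{<i}$ gives (P2).

Let $\bar n=\mathbb E|J_c|$ and $\nu_t=\mathbb E|N_t|$. The next lemma shows that the process makes progress until few buyers remain.

**Lemma 5.** If $t\le T$ and $\nu_t\ge\delta\bar n$, then $I(\theta;W_t)\le\Lambda\nu_t$ and $\mathbb E|D_t|\ge\sigma\nu_t/(\Lambda+1)$.

*Proof.* The set $Z_t$ is independent of $\theta$. It is a random subset of $M$ of density $\eta(1-\beta)^{t-1}\in[\eta/2,\eta]$. Let $\mu$ be its law. Since $W_t$ adds at most $d|N_t|$ items to $Z_t$, we have $\mu(W_t)\ge\mu(Z_t)(\eta/2)^{d|N_t|}$. Gibbs' inequality gives
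$$H(W_t)\le H(Z_t)+d\nu_t\ln(2/\eta).\tag{2}$$

The pair $(W_t,\theta)$ determines the set $J'=\{i\in J_c:S_i\subseteq W_t\}$, which contains $N_t$. Together with $N_t$, this pair determines $Z_t$. Hence $H(Z_t\mid W_t,\theta)\le\mathbb E|J'|\ln2$.

If $i\in J'\setminus N_t$, then the nonempty set $S_i$ lies inside $Z_t$. Given $\theta$, this has probability at most $\eta$. So $\mathbb E|J'|\le\nu_t+\eta\bar n\le2\nu_t$, and
$$H(W_t\mid\theta)\ge H(Z_t\mid\theta)-H(Z_t\mid W_t,\theta)\ge H(Z_t)-\nu_t\ln4.\tag{3}$$
Subtracting (3) from (2) proves the first claim.

The buyers are independent, so $\Pr[\theta_i\mid\theta_{<i}]=F_i(\theta_i)$. By Lemma 2 and the chain rule, the expected number of buyers who are not typical is at most
$$\frac1{\Lambda+1}\sum_iI(\theta_i;W_t\mid\theta_{<i})=\frac{I(\theta;W_t)}{\Lambda+1}\le\frac{\Lambda\nu_t}{\Lambda+1}.$$
Thus $N_t$ contains at least $\nu_t/(\Lambda+1)$ typical buyers in expectation. Each of them joins $D_t$ with probability $\sigma$. ∎

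Within a block, each buyer meets a different state, so the chain rule no longer applies directly. The mask lets us use a telescoping sum instead.

**Lemma 6.** The expected number of exposed buyers in $D_t$ is at most $d\delta\,\mathbb E|D_t|$.

*Proof.* We omit the index $t$. The mask $Q$ is independent of $(\theta,W,D)$. So the conditional law $\pi$ of $Y_i$ given $(W,\theta_{\le i})$ is a mixture of laws of sets $A\cup Q$ with $A$ fixed. Under each such law, adding one item to a set multiplies its probability by at least $\beta$. The same is then true of $\pi$, and so
$$\pi(Y_{i+1})\ge\beta^{|Y_{i+1}\setminus Y_i|}\,\pi(Y_i).$$
Put $h_i=H(Y_i\mid W,\theta_{<i})$. Gibbs' inequality gives
$$h_{i+1}\le\mathbb E[-\ln\pi(Y_{i+1})]\le H(Y_i\mid W,\theta_{\le i})+\ln(1/\beta)\,\mathbb E|Y_{i+1}\setminus Y_i|.$$
Since $I(\theta_i;Y_i\mid W,\theta_{<i})=h_i-H(Y_i\mid W,\theta_{\le i})$, summing over $i$ yields
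$$\sum_iI(\theta_i;Y_i\mid W,\theta_{<i})\le h_1-h_{n+1}+d\ln(1/\beta)\,\mathbb E|D|.$$

We have $h_1=H(Q)$. Given $(\theta,W,D)$, the set $Y_{n+1}$ reveals $Q$ on all but at most $d|D|$ items. Therefore
$$h_{n+1}\ge H(Y_{n+1}\mid W,\theta,D)\ge H(Q)-d\ln2\cdot\mathbb E|D|.$$
By Lemma 2 with $\lambda=1$, the expected number of exposed buyers in $[n]$ is at most $d\ln(2/\beta)\,\mathbb E|D|$.

Whether $i$ is exposed is determined by $(W,\theta_{\le i},Y_i)$, so it is independent of the event $i\in\Gamma$. The expected number of exposed buyers in $D\subseteq\Gamma$ is therefore at most $\sigma d\ln(2/\beta)\,\mathbb E|D|$. Now apply (1). ∎

*Proof of Lemma 4.* The sets $D_t$ are disjoint subsets of $N^c$. So each buyer makes at most one offer, and $\mathrm{VAL}_c\le\mathrm{OPT}_c$. A buyer $i\in J_c$ makes no offer only in one of four cases.

- The bundle $S_i$ contains a colored item. This loses value at most $d\delta\,\mathrm{OPT}_c$.
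- The buyer remains in $N_{T+1}$. The sequence $\nu_t$ is nonincreasing. By Lemma 5, $\nu_{t+1}\le(1-\sigma/(\Lambda+1))\nu_t$ as long as $\nu_t\ge\delta\bar n$. The choice of $T$ gives $\nu_{T+1}\le\delta\bar n$.
- The bundle $S_i$ meets a mask. This affects at most $dT\beta\bar n=d\delta\bar n$ buyers in expectation.
- The buyer is in some $D_t$ and is exposed in that block. By Lemma 6, this affects at most $d\delta\bar n$ buyers in expectation.

The last three cases lose value at most $3d\delta\bar n\cdot2^{c+1}\le6d\delta\,\mathrm{OPT}_c$. Lemma 1 turns the process into the required plan. ∎

From now on, *plan $c$* is this Markov chain. Once started from $W^c$, it runs with fresh randomness and makes no further use of $\theta$.

### 3.2 Sharing the Items via Hypercontractivity

An uncolored item belongs to at most one set $W^c$. A colored item may belong to the paddings of many classes. We couple the paddings so that this causes little loss.

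Let $G$ consist of $\theta$ and the coloring. For $j\in M_c$, let
$$x_{c,j}=\Pr[\text{plan }c\text{ offers a bundle containing }j\mid G].$$
This function of $G$ does not depend on how the paddings are coupled. For a colored item $j$, put $A_j=\sum_{c:\,j\in M_c}2^cx_{c,j}$. Offers have at most $d$ items, so
$$\mathbb E\sum_jA_j\le d\sum_c\mathrm{VAL}_c\le d\,\mathrm{OPT}.\tag{4}$$

A class $c$ with $j\in M_c$ is *low* for $j$ if $2^c\le\delta A_j$. It is *high* for $j$ if $2^c\ge\delta^{-8}A_j$, and *middle* otherwise. Classes of the same color differ by at least $L$, and $2^L\ge\delta^{-9}$. Hence at most one class is middle for $j$. Also $x_{c,j}\le A_j/2^c$, so summing a geometric series gives
$$x_{c,j}^{1/8}\le\delta\ \text{ for every high }c,\qquad\sum_{c\text{ high for }j}x_{c,j}^{1/8}\le2\delta.\tag{5}$$

Draw an independent fair bit $\xi_j$ for each colored item $j$. Put $j\in M_c$ into a set $U^c$ in two cases: if $c$ is middle for $j$ and $\xi_j=1$, or if $c$ is not middle for $j$ and $\xi_j=0$. Let $Z^c$ be a $\frac12$-random subset of $U^c$, drawn independently for each class. Then run the plans independently from the sets $W^c$.

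Given $G$, the set $U^c$ is a $\frac12$-random subset of $M_c$, so $Z^c$ has the required law. Given $(G,\xi)$, the plans are independent. Define
$$g_{c,j}=\Pr[\text{plan }c\text{ offers a bundle containing }j\mid G,\xi].$$
Lemma 3, applied conditionally on $G$, gives
$$\mathbb E[g_{c,j}^2\mid G]\le x_{c,j}^{5/4}.\tag{6}$$

Say that item $j$ *bars* class $c$ if $c$ is low for $j$, or if $c$ is high for $j$ and $g_{c,j}>x_{c,j}^{1/8}$. This is determined by $(G,\xi)$. An offer is *barred* if one of its items bars its class. An offer is *contested* if it is not barred and shares an item with an unbarred offer of another plan.

**Lemma 7.** The barred and contested offers have expected total value at most $10d\delta\,\mathrm{OPT}$.

*Proof.* Condition on $G$, and fix a colored item $j$. Each plan offers $j$ at most once. So the offers containing $j$ from classes that are low for $j$ have total value at most $\sum_{c\text{ low}}2^{c+1}\le4\delta A_j$.

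For a high class $c$, inequalities (5) and (6) give
$$\mathbb E\big[g_{c,j}\mathbf 1[g_{c,j}>x_{c,j}^{1/8}]\ \big|\ G\big]\le x_{c,j}^{9/8}\le\delta x_{c,j}.$$
The offers of high classes that are barred because of $j$ thus have expected value at most $2\delta A_j$.

Suppose that two unbarred offers share $j$. Neither class is low for $j$. Neither is middle, because $\xi_j$ separates the middle class from all the others. So both classes are high for $j$.

Fix a high class $c$, and condition also on $\xi$. By (5), the probability that some other high class not barred by $j$ offers $j$ is at most $2\delta$. This event is independent of plan $c$. The offers contested at $j$ therefore have expected value at most $\sum_c2^{c+1}x_{c,j}\cdot2\delta\le4\delta A_j$.

The total for item $j$ is $10\delta A_j$. The lemma follows from (4). ∎

### 3.3 Sharing the Buyers

The plans with $c\equiv\ell\pmod L$ run together during blocks $\ell T+1,\dots,(\ell+1)T$. Several of them may make an offer at the same step, but only one offer can go to the real buyer.

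**Lemma 8.** The plans can be run online, with the joint law of Section 3.2, so that each buyer step designates at most one offer as its *winner*. The valuation of the winner equals that of the real buyer. The offers that are not winners have expected total value at most $\delta\,\mathrm{OPT}$.

*Proof.* Opening and closing steps use only internal randomness. Consider a step of buyer $i$, and condition on everything before it. For each running plan $c$, let $p_c(a)\le F_i(a)/2$ be its probability of making an offer with valuation $a$. Say that $c$ is *admitted for $a$* if $\sum_{c'\ge c}p_{c'}(a)\le F_i(a)$.

Consider the following experiment. The running plans make independent transitions. An offer is *admitted* if its class is admitted for its valuation. The winner is the admitted offer of the highest class, if there is one.

The probability $w(a)$ that there is a winner with valuation $a$ is at most $F_i(a)$. If there is a winner, let $\tilde a$ be its valuation. Otherwise, draw $\tilde a$ with probabilities proportional to $F_i(a)-w(a)$. Then $\tilde a$ has law $F_i$.

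The algorithm observes the real valuation $v$, and samples the experiment conditionally on $\tilde a=v$. Since $v\sim F_i$ is independent of the past, the transitions have exactly the law of the experiment.

It remains to bound the loss. Suppose that some class is not admitted for $a$, and let $c^*$ be the highest such class. The admitted classes are all at least $c^*+L$, and their probabilities $p_c(a)$ sum to more than $F_i(a)/2$. So the admitted offers with valuation $a$ have expected value at least $2^{c^*+L}F_i(a)/2$. The other offers with valuation $a$ have expected value at most
$$\sum_{c\le c^*}2^{c+1}F_i(a)/2\le2^{c^*+2}F_i(a)/2.$$
Hence the offers that are not admitted carry at most a $4\cdot2^{-L}$ fraction of the expected value.

Similarly, the admitted offers other than the winner have total value at most $4\cdot2^{-L}$ times the value of the winner. Summing over all steps, the loss is at most $8\cdot2^{-L}\sum_c\mathrm{VAL}_c\le\delta\,\mathrm{OPT}$. ∎

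### 3.4 Putting It Together

*Proof of Theorem 1.* Before the first arrival, the algorithm draws $G$, the bits $\xi$ and the paddings. It then runs the plans as in Lemma 8. The arriving buyer receives the bundle of the winner if the winner exists, is not barred, and has all its items still available. Otherwise the buyer receives nothing.

Only unbarred offers are ever allocated, and the offers of a single plan are disjoint. So every winner that is neither barred nor contested is allocated. Lemmas 4, 7 and 8 give
$$\mathrm{ALG}\ge(1-7d\delta-10d\delta-\delta)\,\mathrm{OPT}\ge(1-\varepsilon/2)\,\mathrm{OPT}.$$
The number of blocks is
$$LT=O\big(d\ln^3(d/\varepsilon)\big)\cdot(8L/\delta)^d\le(Cd/\varepsilon)^d\ln^{d+3}(d/\varepsilon).$$

For general distributions, replace each valuation $v$ by $S\mapsto\min\{h,2^{-h}\lfloor2^hv(S)\rfloor\}$, where $h$ is a positive integer. The rounded valuations are $d$-bounded, have finite support, and are at most the true ones. By monotone convergence, their expected optimum is at least $(1-\varepsilon/2)\mathrm{OPT}$ for large $h$. Running the algorithm on them yields at least $(1-\varepsilon)\mathrm{OPT}$. ∎

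The proof also applies when each block has its own order, fixed and known in advance. One relabels the buyers in each block of the process in Section 3.1.

## 4 Lower Bounds

A buyer is *single-minded* if she has a fixed value for every superset of one bundle, and value zero for all other sets. She is *satisfied* if she receives such a superset.

**Theorem 2.** For every $d\ge3$ and $\varepsilon\in(0,1/2]$,
$$k_d(\varepsilon)\ge\big(288\,d^2\varepsilon\log_2(1/\varepsilon)\big)^{-d}.$$
This holds even for single-minded buyers.

We encode a random subset-sum problem over $\mathbb Z_q^d$ in a market with $O(d^2q\log q)$ items. The prophet can usually solve it. An online algorithm must in the end wait for one specific vector out of $q^d$.

*Proof.* Fix $q\ge2$, and let $r=\lceil\log_2(4dq^d)\rceil\le3d\log_2q$. Every buyer values her bundle at its size. The welfare is therefore an integer of at most $m$. It equals $m$ exactly when the bundles of the satisfied buyers partition the items.

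A *wire* $\omega$ has items $\omega^-_a$ and $\omega^+_a$ for $a\in\mathbb Z_q$, together with $q-1$ *hub* items. For each $a$ and each hub $h$, a deterministic buyer wants $\{\omega^-_a,\omega^+_a,h\}$. No other buyer wants a hub. In a partition, these buyers cover all of the wire except one pair $\omega^-_a,\omega^+_a$. We call this $a$ the *label* of the wire. Every label can be realized.

Take wires $A_{s,u}$ for $s\in[r]$ and $u\in[d]$, and wires $B_{s,u}$ for $s\in[r-1]$ and $u\in[d]$. Then $m=(2r-1)d(3q-1)<18d^2q\log_2q$. Add two more kinds of buyers.

- For all $s\in[r]$, $u\in[d]$ and $a,b\in\mathbb Z_q$, a deterministic buyer wants
$$\{(B_{s-1,u})^+_b,\ (A_{s,u})^+_a,\ (B_{s,u})^-_{a+b}\}.$$
For $s=1$ we omit the first item and require $b=0$. For $s=r$ we omit the last item and require $a+b=0$.
- For each $s\in[r]$ there is a *group* of two random buyers. Each independently draws a uniform vector $a\in\mathbb Z_q^d$ and wants $\{(A_{s,u})^-_{a_u}:u\in[d]\}$.

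In a partition, the first kind of buyer forces the label of $B_{s,u}$ to be the sum of the labels of $A_{1,u},\dots,A_{s,u}$. It also forces the labels of $A_{1,u},\dots,A_{r,u}$ to sum to zero. So a partition satisfies exactly one buyer from each group, and their vectors sum to zero.

Conversely, every such selection extends to a partition. Welfare $m-d$ is always achievable: leave group $r$ unsatisfied, and choose the labels of its wires to make the sum zero.

*The prophet.* The sums of the $2^r$ selections are uniform. They are also pairwise independent, since two distinct selections use independent vectors in some group. By Chebyshev's inequality, the probability that no sum is zero is at most $q^d/2^r\le1/(4d)$. Hence $\mathrm{OPT}\ge m-1/4$.

*The online algorithm.* Consider the first time at which buyers from $r-1$ different groups have been satisfied. To reach welfare $m$, a later buyer of the remaining group must have one particular vector, which is determined at this time. At most $2k$ buyers of that group are still to come. So welfare $m$ has probability at most $2k/q^d$. If $k\le q^d/4$, then $\mathrm{ALG}\le m-1/2\le\mathrm{OPT}-1/4$.

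It follows that $k_d(\varepsilon)>q^d/4$ whenever $\varepsilon m<1/4$. Let $y=(72d^2\varepsilon\log_2(1/\varepsilon))^{-1}$. If $y\ge2$, then $q=\lfloor y\rfloor$ meets this condition, and $q^d/4\ge(y/4)^d$. If $y<2$, then $k_d(\varepsilon)\ge(y/4)^d$ trivially. ∎

For $d=2$ we use a random bipartite graph.

**Proposition 1.** We have $k_2(\varepsilon)=\Omega(1/(\varepsilon\log(1/\varepsilon)))$ as $\varepsilon\to0$. This holds even for bipartite matching with edge arrivals and i.i.d. values in $\{0,1\}$.

*Proof.* Let $q=\lfloor1/(5\varepsilon)\rfloor$ be large. Give each edge of $K_{q,q}$ value one with probability $p=10\ln q/q$, and value zero otherwise.

Suppose that the edges of value one contain no perfect matching. By Hall's theorem, some $a$ vertices on one side and $q+1-a$ vertices on the other have no such edge between them. We may assume that $1\le a\le(q+1)/2$. This has probability at most
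$$2\sum_{a\ge1}q^{2a-1}e^{-paq/2}\le4q^{-4}.$$
Hence $\mathrm{OPT}\ge q-1/4$.

Once an online algorithm has taken $q-1$ edges, only one vertex pair can complete the matching. It therefore reaches value $q$ with probability at most $kp$. For $k\le1/(2p)$, we get $\mathrm{ALG}\le q-1/2<(1-\varepsilon)\mathrm{OPT}$. ∎

## 5 Complements in Large Bundles

A valuation is *PH-$d$* if $v(T)=\sum_{S\subseteq T,\,1\le|S|\le d}w_S$ for some nonnegative weights $w_S$. It is *MPH-$d$* if it is a maximum of PH-$d$ valuations [14]. Such a buyer may want many items, although each complementarity involves at most $d$ of them.

**Theorem 3.** For every $d\ge2$, $k\ge1$ and $\gamma>0$, there is an instance with PH-$d$ valuations on which every online algorithm on $k$ copies has $\mathrm{ALG}\le(1/d+\gamma)\mathrm{OPT}$.

The proof uses a family of independent partitions. Esfandiari and Hajiaghayi [10, Section 9] use such a family for i.i.d. XOS buyers on one copy.

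*Proof.* For integers $q\ge2$ and $D$, the items are the points of $[q]^D$. For $j\in[D]$ and $s\in[q]$, let $P_{j,s}=\{x:x_j=s\}$. There is one buyer for each pair $(j,s)$, and we call $j$ her *index*. She is *active* independently with probability $p=D^{-1/(2q)}$. An inactive buyer has value zero, and an active buyer has valuation
$$v(T)=\big(|T\cap P_{j,s}|/q^{D-1}\big)^d.$$
Expanding the power as a sum over $d$-tuples of items shows that $v$ is PH-$d$.

The prophet earns $q$ if all $q$ buyers of some index are active. So $\mathrm{OPT}\ge q(1-e^{-\sqrt D})$.

Fix an online algorithm. If an active buyer $(j,s)$ receives $T$, call $|T\cap P_{j,s}|/q^{D-1}$ her *share*. The shares lie in $[0,1]$ and sum to at most $q$, so the welfare is at most $q$. Call a share *large* if it is at least $1/q$. There are at most $q^2$ large shares. The other shares contribute welfare at most $q\cdot q^{-(d-1)}\le1$.

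After a large share is assigned, the probability that a later buyer with the same index is active is at most $kqp$. So with probability at least $1-kq^3p$, the large shares have distinct indices.

In that event, sort the large shares as $f_1\ge f_2\ge\cdots$, and let $z_t=(1-1/q)^{t-1}$. Any $\ell$ sets $P_{j,s}$ with distinct indices cover a $1-(1-1/q)^\ell$ fraction of the items. Hence $\sum_{t\le\ell}f_t\le\sum_{t\le\ell}z_t$ for every $\ell$. By convexity and summation by parts,
$$\sum_t(f_t^d-z_t^d)\le d\sum_tf_t^{d-1}(f_t-z_t)\le0.$$
Therefore
$$\sum_tf_t^d\le\frac1{1-(1-1/q)^d}\le\frac qd+1.$$
Altogether, $\mathrm{ALG}\le q/d+2+kq^4p$. The theorem follows by taking first $q$ and then $D$ sufficiently large. ∎
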